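# Invisible metrics and applications: non-uniqueness in travel time tomography for Hölder media in dimension at least three

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper shows that, in dimension $d\ge3$, no smooth isotropic metric is determined by its boundary travel times among isotropic metrics of class $C^\alpha$, for a small exponent $\alpha=\alpha(d)>0$. This holds in particular for the Euclidean metric and for all smooth simple isotropic metrics. The perturbations are supported in a small ball and are arbitrarily small in $C^\alpha$. They preserve exactly the geodesic distance between any two points outside the ball. The construction reroutes all rays through a sparse network of Cantor cables, whose nodes are self-similar switches. As an application, every bounded metric above a given smooth one is an $L^p$ limit, for $p<\infty$, of Hölder metrics with the same boundary travel times as the smooth one.

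**Mathematics Subject Classification** Primary 35R30 · 53C22; Secondary 35F21 · 86A22

## 1 Introduction

This paper asks whether the first arrival times between boundary points identify an isotropic medium that is not known in advance to be smooth. In dimension at least three the answer is negative, even if the data come from a homogeneous medium.

### 1.1 Travel times of rough metrics

Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain. A *metric* is a continuous function $\xi>0$ on $\overline\Omega$. It defines the distance
$$d_\xi(x,x')=\inf_\gamma\int\xi(\gamma)\,|\gamma'|,$$
where $\gamma$ ranges over the rectifiable curves from $x$ to $x'$ in $\overline\Omega$.

Benmansour, Carlier, Peyré and Santambrogio [2] use the concavity of $\xi\mapsto d_\xi$ to optimize metrics numerically. They design landscapes, and they recover a medium $\xi_0$ by minimizing a regularized version of the misfit
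$$\mathcal E(\xi)=\sum_{s,t}\big(d_\xi(x_s,x_t)-d_{\xi_0}(x_s,x_t)\big)^2. \tag{1.1}$$
Their method is built to handle metrics whose geodesics are not unique, and they leave the analysis of the recovered metric open. The first question in such an analysis is whether a metric that fits all boundary data exactly must equal $\xi_0$. We treat this as a design problem, in which every boundary distance is prescribed.

### 1.2 Previous works

*Uniqueness for smooth metrics.* A smooth metric is *simple* if the boundary is strictly convex and there are neither trapped geodesics nor conjugate points. Simple isotropic metrics are determined by their boundary distances among smooth isotropic metrics [7,15]. Rigidity of Euclidean domains among smooth Riemannian metrics goes back to Michel [14] and Gromov [9]; see [4,17,18] for later developments.

Fewer results allow finite smoothness. The stability estimates of [19] concern simple $C^3$ metrics, [13] treats simple $C^{17}$ surfaces, and [12] treats the linearized problem for simple $C^{1,1}$ metrics.

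*Non-uniqueness.* First arrivals do not see inside a sufficiently slow zone [8]. The data in such examples are not those of a simple metric. Finsler metrics can be deformed without changing boundary distances, by perturbing a family of distance functions [5]. We use the same description of a metric, but we have to keep the result isotropic. For Calderón's problem, non-uniqueness with rough coefficients is the subject of the recent preprints [21,22]. We know of no earlier example of two different continuous isotropic metrics sharing the boundary distances of a simple one.

*Design of metrics.* Isotropic metrics with thin fast channels approximate Finsler metrics [3], which matters for the design problem of [6]. Hedlund [11] already used the fact that such channels can be disjoint in dimension three. Approximation results give the prescribed distances only up to an error, and the contrast of the channels persists as their width tends to zero. Here the error must vanish and the metric must stay continuous.

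### 1.3 Proposed method

*A sparse network.* We first approximate the rays by paths in a network, with error $\varepsilon$, while keeping the edges a distance $r\gg\varepsilon$ apart on average. A corrugation of the wave fronts, in the spirit of Nash [16], allows rays with many different directions to share the same edges. Both scales shrink near the boundary of the ball.

*Exact correction.* Each edge then carries a Cantor set of states, which records the residual error exactly. The gap between $r$ and $\varepsilon$ leaves enough room to realize this set as a bundle of parallel fibres. The functions that separate the fibres are modelled on Whitney's example [20].

*Switches.* Each vertex must connect incoming and outgoing fibres at prescribed costs. We build such a switch from smaller copies of itself, with half the contrast. The dimension must be at least three so that wires can pass each other. The random placement of the wires follows the idea of thick embeddings [10].

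### 1.4 Contributions

**Theorem 1.1** *Let $d\ge3$. There is $\alpha=\alpha(d)>0$ with the following property. Let $\xi_0\in C^\infty(\overline\Omega)$ be a metric, let $B\subset\Omega$ be a sufficiently small open ball around a given point, and let $\mu>0$. Then there are a metric $\xi\in C^\alpha(\overline\Omega)$ and a compact set $Z\subset\overline B$ of Lebesgue measure zero such that:*

*(a) $\xi=\xi_0$ outside $B$, and $\|\xi-\xi_0\|_{C^\alpha}\le\mu$;*

*(b) every metric $\xi'\ge\xi$ that equals $\xi$ on $Z$ and outside $B$ satisfies*
$$d_{\xi'}(x,x')=d_{\xi_0}(x,x')\qquad\text{for all }x,x'\in\overline\Omega\setminus B .$$

Since $Z$ is closed and null, (b) provides an infinite-dimensional family of metrics with the same data. If $\xi_0$ is constant, any ball $B\Subset\Omega$ is allowed, by scaling.

Section 2 constructs the network and Sect. 3 turns it into a metric. Section 4 draws the consequences for tomography.

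## 2 Sparse networks of rays

In this section, constants in $C$, $c$, $O(\cdot)$ and $\asymp$ depend only on $d$, unless indicated otherwise.

### 2.1 Calibrations

After a translation, a dilation and multiplication of $\xi_0$ by a constant, $B$ is the unit ball and $\xi_0$ is as close to $1$ in $C^{10}(5B)$ as we wish.

For $\theta$ in the unit sphere $\mathbb S$, let $u_\theta$ be the signed $\xi_0$-distance to the hyperplane $\theta^\perp$, positive on the side of $\theta$. By the method of characteristics, $u_\theta(x)$ is smooth on $\mathbb S\times2B$ and $C^6$-close to $\theta\cdot x$. It satisfies
$$|\nabla u_\theta|=\xi_0,\qquad u_{-\theta}=-u_\theta .$$
For each $x$, the map $\theta\mapsto\vartheta_\theta(x):=\nabla u_\theta(x)/\xi_0(x)$ is a diffeomorphism of $\mathbb S$.

The ball is strictly convex for $\xi_0$. Hence any two points of $\partial B$ are joined by a geodesic inside $B$, and this geodesic is a gradient line of exactly one $u_\theta$. We orient it so that $\theta_i=\max_j|\theta_j|$ for some $i$, and call it a *ray with parameter $\theta$*.

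Given a family $(U_\theta)$ of $C^1$ functions, a locally Lipschitz curve $\gamma$ is *$\theta$-calibrated* if, almost everywhere,
$$\nabla U_\theta(\gamma)\cdot\gamma'=|\gamma'|\,\sup_{\theta'}|\nabla U_{\theta'}(\gamma)| .$$

**Theorem 2.1** *Let $d\ge3$. There is $\alpha=\alpha(d)>0$ such that, for every $\mu>0$, there are functions $(U_\theta)_{\theta\in\mathbb S}$ and a compact null set $Z\subset\overline B$ with the following properties. Each $U_\theta-u_\theta$ has norm at most $\mu$ in $C^{1,\alpha}(\overline B)$, and vanishes on $\partial B$ together with its gradient. The endpoints of every ray with parameter $\theta$ are joined in $Z$ by a $\theta$-calibrated curve.*

*Proof of Theorem 1.1* Set $\xi=\sup_\theta|\nabla U_\theta|$ in $B$ and $\xi=\xi_0$ elsewhere. The functions $|\nabla U_\theta|-\xi_0$ are uniformly small in $C^\alpha$ and vanish on $\partial B$. This gives (a).

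Let $x,x'$ be the endpoints of a ray with parameter $\theta$. Every curve from $x$ to $x'$ in $\overline B$ has length at least
$$U_\theta(x')-U_\theta(x)=u_\theta(x')-u_\theta(x),$$
both for $\xi'$ and for $\xi_0$. The calibrated curve attains this value for $\xi'$, and the ray attains it for $\xi_0$. Thus each excursion of a curve into $B$ can be replaced by one that is no longer in the other metric. This proves (b). □

The rest of Sects. 2 and 3 proves Theorem 2.1.

### 2.2 Networks and states

Let $b\ge2$ be an integer and $W$ an alphabet with $(2b)^{d-1}$ letters. On the set of *words* $M=W^{\mathbb N}$, two words are at distance $b^{-2j}$ if their longest common prefix has length $j$. For $f:M\to\mathbb R$ we put $\|f\|=\max(\sup|f|,\operatorname{Lip}f)$.

For a large integer $k_0$, chosen last, define the local scales
$$n(x)=\frac{2^{k_0}}{1-|x|^2},\qquad \delta=n^{-1/(6d)},\qquad r=n^{-12}\delta^{-3}. \tag{2.1}$$
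They are always evaluated near the point under discussion.

A *network* is a locally finite oriented graph without multiple edges. Each vertex $v$ has a position $x_v\in B$ and a unit vector $t_v$. Edges are drawn as segments, which may intersect. We require:

- **(N1)** Each vertex $v$ has both incoming and outgoing edges. They have length $\asymp r$ and direction within $\delta$ of $t_v$.
- **(N2)** Each ball $B(x,r(x))$ meets at most $K$ edges.

Given functions $V_\theta$ on $B$, a system of *states* assigns to each vertex $v$, incident edge $e$ and word $m$ the numbers
$$S_\theta(v,e,m)=V_\theta(x_v)+f_\theta^{v,e}(m),\qquad \|f_\theta^{v,e}\|\le C_b\,\delta^3r. \tag{2.2}$$

A *route* is a bi-infinite oriented path with a word $m_e$ on each edge. It makes steps along edges, from $(v,e,m_e)$ to $(v',e,m_e)$, and steps across vertices, from $(v,e,m_e)$ to $(v,e',m_{e'})$. It is *$\theta$-tight* if, at every step, the increment of $S_{\theta'}$ is maximal at $\theta'=\theta$.

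**Proposition 2.2** *There is $K=K(d)$ such that, for every $b$ and all large $k_0$, there are a network, functions $V_\theta=-V_{-\theta}$ of class $C^{1,1}$, and states with the following properties.*

*(i) $V_\theta-u_\theta$ and its first two derivatives are bounded pointwise by $\delta^2$.*

*(ii) For each ray with parameter $\theta$ there is a $\theta$-tight route that converges to the endpoints of the ray, and along which $|\vartheta_\theta(x_v)-t_v|\le\delta$.*

The proof occupies Sects. 2.3–2.6.

### 2.3 Corrugated fronts

We describe the sector $\theta_d=\max_j|\theta_j|$. The other $d-1$ sectors are treated by permuting coordinates, and the resulting graphs are not connected to one another.

Write $x=(y,z)$, where $z=x_d$ is the *height*. Use $p=(\theta_1,\dots,\theta_{d-1})$ as coordinates on the sector, and put $\eta_\theta=\partial_pu_\theta$. At fixed height, $y\mapsto\eta_\theta(y,z)$ is $C^1$-close to a translation.

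Curves are parametrized by height. Suppose that $\dot x$ is parallel to $\nabla u_{\theta'}(x)$. Then $p\mapsto\nabla u_\theta(x)\cdot\dot x$ has a nondegenerate maximum at $p'$. Denote its Hessian there by $-Q(\theta',x)$, so that
$$\frac{d}{dz}\eta_\theta(x(z))=Q\,(p'-p)+O(|p'-p|^2). \tag{2.3}$$
In particular, $\eta_\theta$ is constant on rays with parameter $\theta$. Set $\kappa=1/(Q^{-1})_{11}$ and $\nu=\kappa Q^{-1}e_1$. Then
$$\nu_1=1,\qquad Q\nu=\kappa e_1,\qquad g\cdot Qg\ge\kappa g_1^2\quad(g\in\mathbb R^{d-1}).$$

The parameters of *level* $k$ are
$$n=2^k,\qquad\beta=n^{-3},\qquad\sigma=L=n^{-4},\qquad h=\sigma L,\qquad\varepsilon=\sigma^2L=n^{-12}.$$
Here $\beta$ and $\sigma$ are angles, $L$ is a step in height, and $h$ is a horizontal mesh. Near $x$, only levels with $2^k\asymp n(x)$ will occur, so $\varepsilon\asymp\delta^3r$.

Let $\Lambda(\theta,x)=\log_2n(x)+\theta_1$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
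$$\chi_k(\theta,x)=\chi\big(n(\Lambda-k)\big)\,\chi\big(n(k+1-\Lambda)\big)\prod_{i<d}\chi\big(n(\theta_d-|\theta_i|)\big).$$
This cutoff is $Cn$-Lipschitz in $\theta$ and $Cn^2$-Lipschitz in $x$.

Let $\operatorname{saw}(s)=s-\lfloor s\rfloor-\frac12$, and let $\Gamma$ be a $1$-periodic $C^{1,1}$ function with $\Gamma''=\operatorname{saw}$. Define
$$V_\theta=u_\theta+\sum_k\chi_k\,\kappa\,\beta^2L\Big[\Gamma\Big(\frac{p_1}\beta+\frac zL\Big)-\Gamma\Big(\frac{p_1}\beta\Big)\Big],\qquad V_{-\theta}=-V_\theta. \tag{2.4}$$
The correction and its gradient are $O(\beta^2)$, and its Hessian is $O(n^{-2})$. This gives (i).

When $\theta$ moves by $O(\beta)$ and $x$ by $O(L)$, the function $\Lambda$ changes by $O(n^{-3})$. So on such a neighbourhood we have the following alternative.

**(A)** Either all cutoffs vanish, or $\lfloor\Lambda\rfloor$ equals a constant $k$ and only $\chi_k$ is nonzero. In both cases each cutoff oscillates by $O(n^{-2})$.

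### 2.4 Ports and links

*Ports.* A *label* of level $k$ is a direction $\omega$ near the sector with $p(\omega)\in\sigma\mathbb Z^{d-1}$. It is *coarse* if $p_1(\omega)\in\beta\mathbb Z$. For each level, label $\omega$ and height in $L\mathbb Z$ we take a *shift* $X\in[0,h)^{d-1}$, to be chosen in Sect. 2.5. The corresponding *ports* are the points at that height where $\eta_\omega\in X+h\mathbb Z^{d-1}$.

Fix a ray with parameter $\theta$. A point $x$ of the ray is a *checkpoint* if its height belongs to $L\mathbb Z$ for the level $k=\lfloor\Lambda(\theta,x)\rfloor$. These grids are nested, so consecutive checkpoints are $\asymp L$ apart.

The *own label* $\omega$ of the ray at level $k$ is given by $p(\omega)=\sigma\lfloor p/\sigma\rfloor$. Its *blocks* are its pieces between heights $jL$ and $(j+n)L$, where
$$j\equiv p_1(\omega)/\sigma\pmod n. \tag{2.5}$$
A block is *good* if $\chi_k(\theta,\cdot)=1$ on it. For each good block, choose a coarse label $\omega'$ such that, throughout the block,
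$$p(\theta)-p(\omega')=s\,\nu+O(\sigma),\qquad 0\le s<\beta. \tag{2.6}$$
This is possible because $\nu_1=1$ and $\nu$ varies by $O(nL)$ on the block.

Checkpoints interior to a good block receive the label $\omega'$. All others receive the own label. We replace each checkpoint by a nearest port with its level, label and height. This moves it by $O(h)$.

*Links.* We join consecutive ports $P,P'$ by a *link*, which has a *chart* $\omega$ and an *amplitude* $a$.

- If both checkpoints are interior to a good block, the link is *shared*. Its chart is the coarse label, and $a=1$.
- Otherwise it is *private*. Its chart is the own label at the level $k$ of $P$. Its amplitude is $a=\chi_k(\omega,P^0)$, where $P^0$ is the position of $P$ for zero shift.

By (A), a link with $a\ne0$ spans exactly one period $L$.

Let $\bar\eta_\omega$ denote $\eta_\omega$ without its first coordinate. Let $q$ be $\bar\eta_\omega(P')-\bar\eta_\omega(P)$ divided by the difference of heights. By (2.3) and (2.6), $q=O(\sigma)$.

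The link starts at $P$ and is tangent to $\nabla u_{\theta(z)}$, where $\theta(z)$ is determined by
$$p_1(\theta(z))=\bar p-a\beta\operatorname{saw}(\phi),\qquad \frac d{dz}\bar\eta_\omega=q,\qquad\text{with }\ \phi=\frac{\bar p}\beta+\frac zL. \tag{2.7}$$
Here $\bar p$ is a parameter with $|\bar p-p_1(\omega)|\le2\beta$. By (2.3) and the implicit function theorem, (2.7) is an ordinary differential equation. It is smooth except for at most one jump in $z$.

Let $\theta^\sharp$ solve the second equation at $P$ with $p_1=\bar p$. Then $p(\theta(z))=p^\sharp-a\beta\operatorname{saw}(\phi)\,\nu+O(\beta^2)$. Hence, for $|\theta'-\theta^\sharp|=O(\beta)$,
$$\frac d{dz}\eta_{\theta'}=Q\,(p^\sharp-p')-a\kappa\beta\operatorname{saw}(\phi)\,e_1+O(\beta^2), \tag{2.8}$$
where $Q$ and $\kappa$ may be frozen at $(\theta^\sharp,P)$.

The sawtooth has mean zero. So the mean slope of the first coordinate of $\eta_\omega$ along the curve is $\kappa(\bar p-p_1(\omega))+O(\sigma)$. The slope needed to reach $P'$ is $\kappa(p_1(\theta)-p_1(\omega))+O(\sigma)$. By continuity, some $\bar p$ makes the curve end at $P'$, and we take the smallest. Integrating (2.8) with $\theta'=\theta$ gives
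$$|\theta^\sharp-\theta|=O(\sigma).$$

For a fixed starting point, the solution of (2.7) is $CL$-Lipschitz in $(q,\bar p)$. Indeed, the jump in velocity is $O(\beta)$, and its height is $(L/\beta)$-Lipschitz in $\bar p$.

**Lemma 2.3** *Along each link of a ray with parameter $\theta$,*
$$\int\Big(\sup_{\theta'}\nabla V_{\theta'}\cdot\dot x-\nabla V_\theta\cdot\dot x\Big)\,dz\le C\varepsilon. \tag{2.9}$$
*Moreover, there is $C_0$ with the following properties. If $|\theta'-\theta^\sharp|\ge C_0\beta$, then $\nabla V_{\theta'}\cdot\dot x\le\nabla V_{\theta^\sharp}\cdot\dot x-\beta^2$. Otherwise $V_{\theta'}=u_{\theta'}$ at $P$ and at $P'$.*

*Proof* The claim for distant $\theta'$ holds because $|\theta(z)-\theta^\sharp|=O(\beta)$ and $\nabla V-\nabla u=O(\beta^2)$. The last claim follows from (A), since the bracket in (2.4) vanishes for $z\in L\mathbb Z$.

Let $g=p'-p^\sharp=O(\beta)$. Taylor's formula, (2.8) and (A) give
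$$(\nabla V_{\theta'}-\nabla V_{\theta^\sharp})\cdot\dot x=-\tfrac12\,g\cdot Qg-a\kappa\beta\operatorname{saw}(\phi)\,g_1+a\kappa\beta^2\big[\Gamma'(\phi+g_1/\beta)-\Gamma'(\phi)\big]+O(\sigma^2).$$
The errors here are $O(\beta^3)$ from Taylor's formula, $O(n^{-2}\beta^2)$ from replacing $\chi_k$ by $a$, and $O(n^2\beta^2L)$ from differentiating $\chi_k\kappa$.

The main terms can be rewritten as
$$-\tfrac12\big(g\cdot Qg-\kappa g_1^2\big)-\kappa\beta^2\int_0^{g_1/\beta}\big[(1-a)s+a(\lfloor\phi+s\rfloor-\lfloor\phi\rfloor)\big]\,ds .$$
This is nonpositive, because the integrand has the sign of $s$. So $\theta^\sharp$ attains the supremum up to $O(\sigma^2)$.

For $\theta'=\theta$ we have $g=O(\sigma)$, and the two oscillating terms integrate to zero over a period. This proves (2.9). □

*Trunks.* Consider a shared link. Put $j=\lfloor\bar p/\beta\rfloor$ and $\tau=(z-z_P)/L$. The first equation of (2.7) reads $p_1=\beta(j+\frac12-\tau)$ before the jump, and $p_1=\beta(j+\frac32-\tau)$ after it.

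The first arc therefore lies on a curve that depends only on $(P,q,j)$, and the second on a curve that depends only on $(P',q,j)$. We call these curves outgoing and incoming *trunks*.

*The graph.* Inscribe a polygon in each link used by some ray. Its vertices are equally spaced in height, with a step $\asymp r$ that depends only on the level and the two end heights. Designate one interior vertex as the *junction* of the link. For a shared link, take it within one step of the jump.

Links with a common port share that vertex. Links with a common outgoing trunk share their common vertices and edges strictly before their junctions. Links with a common incoming trunk share those strictly after their junctions. We make no other identification, so each junction belongs to a single link.

Let $t_v$ be the direction of any edge incident to $v$. All directions at $v$ agree up to $O(\beta)\ll\delta$. This gives (N1) and the estimate on $t_v$ in (ii).

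### 2.5 Congestion

**Lemma 2.4** *For large $k_0$, the shifts can be chosen so that (N2) holds with $K=K(d)$.*

*Proof* Take the shifts independent and uniformly distributed. Fix a ball $B(x,Cr)$.

Distinct links on one trunk have other endpoints at least $ch$ apart. Their values of $\bar p$ thus differ by at least $c\sigma$, and their junctions by at least $cL/n\gg r$. It therefore suffices to bound the number of trunks and private links that meet the ball.

Describe a private link by its chart and by the levels, labels, heights and lattice indices of its ports. Describe a trunk in the same way, adding $j$ and omitting the first index of the opposite port. These data and two shifts determine the curve. Call the data a *candidate* if, for some choice of all shifts, the curve occurs in the network and meets the ball.

*Counting candidates.* By (2.8), the chart, the end heights and $x$ locate the relevant ports up to $O(h)$. For a trunk, this uses $q=O(\sigma)$ and the fact that there are $O(1)$ values of $j$. For a private link, it uses $|\theta^\sharp-\omega|=O(\sigma)$ and $a=\chi_k(\omega,x)+O(n^{-2})$. The chart also leaves $O(1)$ choices for the labels of the ports. So there are $O(1)$ candidates per chart.

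There are $O(\sigma^{1-d})$ labels, and a fraction $O(1/n)$ of them are coarse. A private candidate with chart $\omega$ requires one of the following:

- $\operatorname{dist}(\Lambda(\omega,x),\mathbb Z)\le C/n$;
- $\omega$ is within $C/n$ of the boundary of the sector;
- a block ends within $O(L)$ of $x$, which by (2.5) leaves $O(1)$ values of $p_1(\omega)/\sigma$ modulo $n$.

Each condition selects a fraction $O(1/n)$ of the labels. Thus there are $O(\sigma^{1-d}/n)$ candidates.

Each shift is involved in $O(1)$ candidates. Indeed, either the chart is within $O(\sigma)$ of the label of the shift, or we are at the end of a good block. In the second case (2.5) and (2.6) leave $O(1)$ charts.

*Probability of one candidate.* Let $Y,Y'$ be the values of $\eta_\omega$ at the two ports. They are independent, with densities $O(h^{1-d})$.

For a private link, $(q,\bar p)$ ranges over a set of measure $O(\sigma^{d-1})$. For fixed $(q,\bar p)$, the curve meets the ball only for $Y$ in a set of measure $O(r^{d-1})$. For fixed $Y$, the point $Y'$ is $CL$-Lipschitz in $(q,\bar p)$. By Fubini's theorem, the probability of meeting the ball is at most
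$$Ch^{2-2d}(L\sigma r)^{d-1}=C(r/h)^{d-1}.$$
For a trunk, fixing the difference of the two shifts fixes $q$, and gives the same bound.

*Conclusion.* The sum of these probabilities is at most $Cn^{-1}(r/\varepsilon)^{d-1}\le Cn^{-1/2}$. If more than $Cs$ candidates meet the ball, then $s$ of them depend on pairwise disjoint sets of shifts. This has probability at most $(Cn^{-1/2})^s$.

It is enough to consider $O(2^{12dk})$ balls with $n(x)\asymp2^k$. For $s=24d+2$, the total probability of failure is $O(2^{-k_0})<1$. □

### 2.6 Exact states

It remains to remove the error $C\varepsilon$ in (2.9). The following functions correct the rounding of a checkpoint to a port.

**Lemma 2.5** *There are functions $\psi_m:\mathbb R^{d-1}\to\mathbb R$, $m\in M$, with $\|m\mapsto\psi_m(p)\|\le C$ for all $p$, and with the following property. For all $p$ and all $g\in[-\frac12,\frac12]^{d-1}$, some word $m$ satisfies*
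$$|\psi_m(p')-\psi_m(p)-g\cdot(p'-p)|\le Cb\,|p'-p|^2\qquad\text{for all }p'.$$

*Proof* By summing over coordinates, it suffices to treat one variable, with letters $(c_j,s_j)\in\{0,\dots,b-1\}\times\{0,\frac12\}$. Put
$$\psi_m(p)=\sum_{j\ge1}\Big(c_j-\frac{b-1}2\Big)\,b^{-2j}\operatorname{saw}(b^jp+s_j).$$
The bound on the norm is immediate.

Take for $c_j$ the digits of $g+\frac12$ in base $b$. Choose $s_j$ so that $\operatorname{dist}(b^jp+s_j,\mathbb Z)\ge\frac14$. The slopes of the terms at $p$ then add up to $g$.

Let $D=|p'-p|$. The terms with $b^jD<\frac14$ are affine between $p$ and $p'$. Each other term contributes an error at most $Cb^{1-j}D$, and these errors sum to at most $CbD^2$. □

For a port $P$, set $\psi^P_m(\theta)=C_1A\varepsilon\,\psi_m(p/(A\sigma))$. The available slopes fill a cube of side $C_1h$.

Let $P$ replace a checkpoint $\hat x$ of a ray with parameter $\theta$. If $C_1$ is large, there is a word $m$ such that, for $\theta'$ near $\theta$,
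$$u_{\theta'}(P)+\psi_m^P(\theta')=u_{\theta'}(\hat x)+\text{const}+O\big((bL/A+h)\,|\theta'-\theta|^2\big). \tag{2.10}$$
The route of the ray carries this word from the junction before $P$ to the junction after $P$.

For consecutive checkpoints, integration along the ray gives
$$u_{\theta'}(\hat x')-u_{\theta'}(\hat x)\le u_\theta(\hat x')-u_\theta(\hat x)-cL\,|\theta'-\theta|^2 .$$
Fix $A$ to be a large multiple of $b$. By (2.10), the function
$$\theta'\mapsto\big(u_{\theta'}(P')+\psi^{P'}_{m'}(\theta')\big)-\big(u_{\theta'}(P)+\psi^P_m(\theta')\big) \tag{2.11}$$
is then maximal at $\theta$ among all $\theta'$ with $|\theta'-\theta|=O(\beta)$.

The *defect* of $\theta'$ on an edge $(v,v')$ is
$$\sup_{\theta''}\big(V_{\theta''}(x_{v'})-V_{\theta''}(x_v)\big)-\big(V_{\theta'}(x_{v'})-V_{\theta'}(x_v)\big)\ge0 .$$
Cutting the graph at all junctions leaves trees, each containing one port. Suppose $(v,e)$ belongs to the tree of $P$, and let $\Delta_{\theta'}$ be the sum of the defects between $P$ and $v$. Define
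$$f^{v,e}_{\theta'}(m)=\psi^P_m(\theta')\pm\min(\Delta_{\theta'},A'\varepsilon).$$
The sign is $+$ after $P$ and $-$ before $P$, and $A'\gg A$ is a constant. These functions satisfy (2.2).

*End of the proof of Proposition 2.2* We check that the route of a ray is tight for its parameter $\theta$. By (2.9), $\Delta_\theta\le C\varepsilon$ along the route, so the truncation is inactive for $\theta$.

Along an edge, the increment of $S_{\theta'}$ is at most the supremum of the increments of the $V_{\theta''}$. Equality holds when the truncation is inactive. Across a vertex that is not a junction, all increments are zero.

Across the junction between $P$ and $P'$, the increment is
$$\psi^{P'}_{m'}(\theta')-\psi^P_m(\theta')-\min(\Delta_{\theta'},A'\varepsilon)-\min(\Delta'_{\theta'},A'\varepsilon'),$$
where $\Delta'$ and $\varepsilon'$ refer to $P'$. If a truncation is active, this is smaller than the value at $\theta$, because $A'\gg A$.

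Otherwise the total defect of $\theta'$ on the link is $O(A'\varepsilon)\ll\beta^2L$. Lemma 2.3 then shows that $|\theta'-\theta|=O(\beta)$ and that $V_{\theta'}=u_{\theta'}$ at both ports. The increment equals (2.11) plus a constant, so it is maximal at $\theta$. □

## 3 From networks to metrics

This section replaces edges by cables and vertices by gates. Once $b$ is fixed, constants may depend on it.

### 3.1 Cables

Let $b$ be large. Put $\rho=b^{-2+1/d}$ and define $\alpha_0$ by $\rho^{\alpha_0}=\frac12$.

Choose points $y_\iota\in\mathbb R^{d-1}$, $\iota\in W$, with $|y_\iota|\le\frac12$ and mutual distances at least $c(d)/b\gg\rho$. A word $m$ is represented by the point $\sum_j\rho^{j-1}y_{m_j}$. These points form a Cantor set $\mathcal K$ of measure zero.

Fix a word $m_0$. For $f:M\to\mathbb R$, put $f(\iota)=f(\iota m_0)$ and $f_\iota(m)=f(\iota m)-f(\iota)$. Then $\|f_\iota\|\le b^{-2}\|f\|$.

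Let $\zeta$ be a smooth radial cutoff, equal to $1$ for $|y|\le2$ and to $0$ for $|y|\ge3$. Iterating
$$Ef(y)=\sum_{\iota\in W}\Big[f(\iota)\,\zeta\Big(\frac{y-y_\iota}\rho\Big)+Ef_\iota\Big(\frac{y-y_\iota}\rho\Big)\Big] \tag{3.1}$$
defines a series that converges in $C^{1,\alpha_0}$, since $b^{-2}\rho^{-1-\alpha_0}=2b^{-1/d}<1$. The function $Ef$ is supported in the unit disc, and
$$\|Ef\|_{C^{1,\alpha_0}}\le C\|f\|,\qquad Ef=f\ \text{ and }\ \nabla Ef=0\ \text{ on }\mathcal K .$$

A *socket* is the image of the unit disc under a similarity. It carries the images of $\mathcal K$ and of the functions $Ef$.

A *cable* is obtained by sweeping a normal socket along a smooth curve $c(t)$, $0\le t\le T$, parametrized by arc length, using a parallel normal frame. In the resulting coordinates the Euclidean metric is $(1-c''\cdot y)^2dt^2+dy^2$. Each word traces a *fibre*. On a fibre, $\nabla t$ is tangent and $\nabla(Ef)=0$.

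Given functions $G^0,G^1$ attached to the two ends of a cable, we interpolate by
$$G=(1-\varphi(t))\,G^0+\varphi(t)\,G^1. \tag{3.2}$$
Here $\varphi$ is a fixed smooth nondecreasing function of $t/T$, equal to $0$ near $t=0$ and to $1$ near $t=T$.

### 3.2 Recursive gates

Fix $K\ge2$ and $R\ge20$. A *gate of slope $\delta$* is the cylinder $\{|y|\le R,\ 0\le z\le1/\delta\}$, with between $1$ and $K$ sockets on each face. The sockets have radii in $[\frac12,1]$. Their centres lie in $|y|\le R/2$ and are at least $10$ apart. In this subsection $\delta$ is a free parameter.

**Proposition 3.1** *Let $d\ge3$, let $b$ be large in terms of $d,K,R$, and let $\delta$ be small enough. Let $(f_\theta)$ be any family of functions on the words of the sockets of a gate, with $\|f_\theta\|\le\delta$ on each socket. Then there are functions $\Phi_\theta$ and a compact null set $Z$ in the gate such that:*

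*(i) $\|\Phi_\theta\|_{C^{1,\alpha_0/2}}\le C\delta$. Moreover, $\Phi_\theta=0$ near $|y|=R$, and near each face $\Phi_\theta$ is the sum of the functions $Ef_\theta(y)$ of its sockets.*

*(ii) Let $m$ be a word of a bottom socket and $m'$ a word of a top socket. If $\theta$ maximizes $f_{\theta'}(m')-f_{\theta'}(m)$, then $m$ and $m'$ are joined in $Z$ by a Lipschitz curve that is $\theta$-calibrated for the family $(z+\Phi_{\theta'})$. Along it, $|\nabla(z+\Phi_\theta)|\ge1-C\delta^2$.*

*Proof* We reduce the problem to the same problem for *small gates*, which are gates of slope $\delta/2$ scaled by $\rho$.

*Step 1: wiring.* By (3.1), each socket contains one smaller socket per letter. Call these *inputs* on the bottom face and *outputs* on the top face. On each face, number them by distinct elements of $\mathbb Z/N$, where $N=K(2b)^{d-1}$. Split $\mathbb Z/N$ into $N/b$ groups of $b$ elements.

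Using $O(\log b)$ layers of binary forks, make one copy of each input wire for each group. Symmetrically, give each output one wire for each group, and merge these wires in the last $O(\log b)$ layers.

In between, run $b$ rounds. In round $j$, consider each group, and let $s$ be its $j$-th element. The corresponding copy of each input $i$ passes through a fork. The new branch, called a *bridge*, merges in the next layer into the corresponding wire of output $i+s$, if that output exists.

Delete the wires that lie on no path from an input to an output. Each input is now joined to each output through exactly one bridge. There are $O(b)$ layers, with $O(N^2/b)=O(b^{2d-3})$ wires in each. These two constants do not depend on $b$.

*Step 2: layout.* Replace each fork and each merge by a small gate. The layers have total height $O(b\rho/\delta)$, which is at most half the height of the gate when $b$ is large.

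Take a cubic grid of mesh $100R\rho$ in $|y|\le R-1$. It has order $\rho^{1-d}=b^{2d-3+1/d}$ nodes, far more than the number of wires. In each layer, give each small gate and each passing wire its own node, and keep them vertical. A second wire entering or leaving a small gate uses a free neighbouring node.

Between layers, move the wires one at a time along the grid. Every rearrangement is possible, because the grid has dimension $d-1\ge2$ and most of its nodes are free. At the two faces, join the inputs and outputs to their nearest nodes.

We make this drawing, with smooth wires, in the coordinates $(y,\delta z)$. The positions of the sockets range over a compact set, so the bounds on the drawing are uniform. In the original coordinates, the wires have slope $O(\delta)$, curvature $O(\delta^2)$, third derivatives $O(\delta^3)$ and length $\asymp1/\delta$. They are vertical near their ends. They stay at horizontal distance at least $10\rho$ from each other and from non-incident small gates.

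Each wire has a *type*, which is its input or its output. A bridge has the type of its input. Thicken each wire to a cable with the radius of its type. A cable that touches a face uses the frame of the socket there. The ends of the cables define the sockets of the small gates.

*Step 3: values.* Forks have the type of their input, and merges have the type of their output. For a type $i$, define $f_\theta(i)$ and $f_{\theta,i}$ as in Sect. 3.1. Put $\lambda=b^{-2}\delta$, so that $\|f_{\theta,i}\|\le\lambda$.

Each end of a cable of type $i$ receives the data $f_{\theta,i}$, with one exception. The upper end of the bridge from $i$ to $i'$ receives $f_{\theta,i}-e_\theta$, where
$$D_\theta=f_\theta(i')-f_\theta(i),\qquad D^*=\sup_\theta D_\theta,\qquad e_\theta=(D_\theta-D^*+4\lambda)_+\le4\lambda .$$
After division by $\rho$, all these data have norm at most $5\lambda/\rho\le\delta/2$.

Suppose that functions $\Phi'_\theta$ with the boundary behaviour in (i) are given for the small gates. In a small gate of type $i$, put
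$$G_\theta=z+f_\theta(i)+\rho\,\Phi'_\theta(\cdot/\rho).$$
At an input or output $i$, put $G_\theta=z+f_\theta(i)+Ef_{\theta,i}$.

Near each end of a cable, $G_\theta$ has the form $t+\text{const}+Ef(y)$. Continue both expressions along the cable and interpolate by (3.2). On each fibre,
$$\nabla G_\theta=\big(1+\varphi'(t)\,(I_\theta+H-T)\big)\nabla t, \tag{3.3}$$
where $H$ is the height gained by the cable. On a bridge, $I_\theta=D_\theta-e_\theta=\min(D_\theta,D^*-4\lambda)$. On other cables, $I_\theta=0$. Since $I_\theta$, $H-T$ and $\varphi'$ are $O(\delta)$, the norm of (3.3) is $1+O(\delta^2)$.

These formulas extend consistently to the $4\rho$-neighbourhood of the cables and small gates. Outside the small gates, $G_\theta-z$ is $O(\delta)$ in $C^{1,\alpha_0}$. Define $\Phi_\theta$ by multiplying $G_\theta-z$ by a cutoff that is supported in this neighbourhood and equals $1$ on the cables and small gates. Near the two faces, take the rescaled $\zeta$ as the cutoff. By (3.1), $\Phi_\theta$ has the boundary behaviour in (i).

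*Step 4: maximality is inherited.* Write $m=i\tilde m$ and $m'=i'\tilde m'$. Follow the wires from $i$ to $i'$, using the word $\tilde m$ up to the end of the bridge and $\tilde m'$ afterwards.

Let $g_{\theta'}=f_{\theta',i'}(\tilde m')-f_{\theta',i}(\tilde m)$, so that $|g_{\theta'}|\le2\lambda$. By assumption, $\theta$ maximizes $D_{\theta'}+g_{\theta'}$. Hence
$$D_\theta+g_\theta\ge D^*-2\lambda,\qquad D_\theta\ge D^*-4\lambda .$$
So $I_\theta$ is maximal on the bridge. By (3.3), all the fibres that we follow are $\theta$-calibrated.

In the small gate at the end of the bridge, the increment of the data is
$$g_{\theta'}+e_{\theta'}=\max\big(g_{\theta'},\ D_{\theta'}+g_{\theta'}-D^*+4\lambda\big).$$
The second entry is maximal at $\theta$, where it is at least $2\lambda$. The first entry never exceeds $2\lambda$. Thus $\theta$ is again a maximizer. In the other small gates on the path, all increments are zero.

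*Step 5: iteration.* Start from the interpolation in $z$ between the functions prescribed on the two faces. Apply Steps 1–3, using the same provisional interpolation in the small gates. Then repeat inside the small gates, and so on.

The $j$-th modification is compactly supported in the gates of generation $j$. These have scale $\rho^j$ and slope $2^{-j}\delta$. Its norm in $C^{1,\alpha_0/2}$ is therefore at most
$$C\,2^{-j}\delta\,\rho^{-j\alpha_0/2}=C\delta\,2^{-j/2}.$$
The functions converge, and (i) holds.

Let $Z$ consist of the fibres of all generations, together with the points that lie in a gate of every generation. This set is compact. It is null because the total volume of the gates is at least halved in each generation.

Follow Step 4 down to generation $j$, and cross the gates of that generation by segments. This gives uniformly Lipschitz graphs over $z$, which converge to a curve in $Z$. The gates of generation $j$ occupy a fraction at most $2^{-j}$ of its height. So almost every point of the limit curve lies on a calibrated fibre, where later steps change nothing. This proves (ii). □

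### 3.3 Placement of the network

We return to the network of Proposition 2.2 and to the scales (2.1).

**Lemma 3.2** *Let $d\ge3$. There are $c_0=c_0(d)>0$ and points $\tilde x_v\in x_v+t_v^\perp$, with $|\tilde x_v-x_v|\le\delta r$, such that the displaced edges have the following properties. Edges without a common vertex are at least $c_0\delta r$ apart. Edges that enter the same vertex, or leave the same vertex, form an angle at least $c_0\delta$.*

*Proof* Choose the $\tilde x_v$ independently and uniformly in their discs.

Suppose that the half of $e=(v,v')$ nearer to $v$ comes within $c_0\delta r$ of a non-adjacent edge $e'$. Then $\tilde x_v$ is within $2c_0\delta r$ of a two-dimensional plane containing $e'$ and $\tilde x_{v'}$. This plane contains a direction close to $t_v$, so it meets $x_v+t_v^\perp$ transversally, in a line. The disc has dimension at least two. Hence the conditional probability of this event, given the other three vertices, is $O(c_0)$. The other half of $e$ is treated in the same way. Conditioning on all vertices but one also shows that an angle below $c_0\delta$ has probability $O(c_0)$.

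By (N1) and (N2), each of these events shares a vertex with at most $D=D(d)$ others that can occur. The Lovász local lemma [1] applies to finitely many events of probability at most $1/(e(D+1))$, each independent of the family formed by all but $D$ of the others. It states that they can all be avoided. For small $c_0$, this covers every finite subfamily of our events. The required conditions are closed, so compactness concludes the proof. □

Choose constants $c_0\gg c_1\gg c_2>0$ depending only on $d$, and put
$$l=c_1r,\qquad w=c_2\delta r,\qquad R=Cc_1/c_2 .$$
At $v$, use orthonormal coordinates $(y,z)$ centred at $\tilde x_v$, with $z$ along $t_v$. The gate of $v$ is the cylinder $|y|\le Rw$, $|z|\le l/2$. After scaling by $1/w$, it has slope $w/l\asymp\delta$.

For a suitable $C=C(d)$, the incident edges cross the faces within $|y|\le Rw/2$. By Lemma 3.2, the gates and the parts of the edges between them are at least $30w$ apart, except where an edge meets its own gates.

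Bend each edge near its ends, moving it by at most $w$, so that it meets the faces orthogonally and is straight there over a length $\asymp r$. Its curvature is $O(\delta/r)$ and its third derivative is $O(\delta/r^2)$. Thicken it to a cable whose radius is the smaller of the two values of $w$ at its ends. On this cable, $|\nabla t|=1+O(\delta^2)$. The ends of the cables define the sockets.

The numbers $K$ and $R$ depend only on $d$. We now fix $b$ by Proposition 3.1, and then take $k_0$ large.

### 3.4 Validity of the construction

*Proof of Theorem 2.1* Write $\xi_v=\xi_0(x_v)$ and $\vartheta=\vartheta_\theta(x_v)$. Within distance $O(r)$ of $x_v$ we have $\nabla V_\theta=\xi_v\vartheta+O(\delta^2)$.

Call $\theta$ *active* at $v$ if $|\vartheta-t_v|\le\delta^{3/4}$. Call it *passive* if neither $\theta$ nor $-\theta$ is active.

*Definition of $U_\theta$.* In the gate of $v$, apply Proposition 3.1 to the data $f^{v,e}_\theta/(\xi_vw)$ of the active parameters. By (2.2), their norm is $O(\delta^2)\le w/l$. Put
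$$G_\theta=\begin{cases}V_\theta(x_v)+\xi_v\big(z+w\,\Phi_\theta(\cdot/w)\big)&\text{if $\theta$ is active,}\\ -G_{-\theta}&\text{if $-\theta$ is active,}\\ V_\theta-\delta^{1/4}\xi_v\,\vartheta\cdot y&\text{if $\theta$ is passive.}\end{cases}$$

Along an outgoing cable $e$ whose socket is centred at $y_e$, continue the active and passive expressions as
$$G^0_\theta=V_\theta(x_v)+\xi_v(l/2+t)+Ef^{v,e}_\theta,\qquad G^0_\theta=V_\theta-\delta^{1/4}\xi_v\,\vartheta\cdot\big(y_e+x-c(t)\big),$$
respectively. Define $G^1_\theta$ in the same way from the other end $v'$, with $-(l/2+T-t)$ in place of $l/2+t$. Interpolate by (3.2).

For an active parameter, expanding $V_\theta$ gives
$$G^0_\theta-V_\theta=\tfrac12\,\xi_v\,(l/2+t)\,|\vartheta-t_v|^2+O\big(|\vartheta-t_v|\,\delta r+\delta^2r\big). \tag{3.4}$$
The same formula holds for $G^1_\theta$, with the negative factor $-(l/2+T-t)$. These differences are $O(\delta^{3/2}r)=O(\delta^{1/2}w)$.

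Consequently, in all cases, $(G_\theta-V_\theta)/w$ is $O(\delta^{1/4})$ in $C^{1,\alpha_0/2}$, as a function of $x/w$. The formulas extend consistently to the $4w$-neighbourhood of the gates and cables. Multiply $G_\theta-V_\theta$ by a cutoff at scale $w$, supported in this neighbourhood and equal to $1$ on the gates and cables. Adding $V_\theta$ defines $U_\theta$.

*Regularity.* Let $g=\nabla(U_\theta-u_\theta)$. We have $|g|\le C\delta^{1/4}$, and
$$|g(x)-g(x')|\le C\delta^{1/4}\big(|x-x'|/w\big)^{\alpha_0/2}\qquad\text{for }|x-x'|\le w .$$
Take $\alpha=\min(\alpha_0/2,\,1/(600d))$. Since $w\ge n^{-12}$, we get $\delta^{1/4}w^{-\alpha}\le n^{-1/(50d)}$. Hence $U_\theta-u_\theta$ tends to zero in $C^{1,\alpha}(\overline B)$ as $k_0\to\infty$, uniformly in $\theta$. It vanishes on $\partial B$ together with its gradient.

Let $Z$ be the union of $\partial B$, the fibres of the cables and the null sets of the gates. The network is locally finite in $B$, so $Z$ is compact and null.

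*Calibration.* Consider a ray with parameter $\theta_*$ and its tight route. This parameter is active at every vertex of the route. In each cable, follow the fibre of the word of the route. In each gate, follow the curve given by Proposition 3.1(ii), which applies by tightness. The resulting curve converges to the endpoints of the ray. We compare $|\nabla G_\theta|$ with $|\nabla G_{\theta_*}|$ along it.

Let $\vartheta^\perp$ be the component of $\vartheta$ normal to the gate or cable. For a passive parameter, $|\vartheta^\perp|\ge\delta^{3/4}/2$. The gradient of a passive expression is $\xi_v(\vartheta-\delta^{1/4}\vartheta^\perp)+O(\delta^2)$, so its norm is at most
$$\xi_v\big(1-c\,\delta^{1/4}|\vartheta^\perp|^2\big)\le\xi_v\big(1-c'\delta^{7/4}\big). \tag{3.5}$$

In a gate, $|\nabla G_{\theta_*}|\ge\xi_v(1-C\delta^2)$ along the curve, which exceeds (3.5). Active parameters and their opposites are covered by Proposition 3.1. So the curve is calibrated in the gates.

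On a cable, up to replacing $\theta$ by $-\theta$, there are three cases.

1. *$\theta$ is active at both ends.* On the fibre,
$$\nabla G_\theta=\big((1-\varphi)\xi_v+\varphi\,\xi_{v'}+\varphi'\,(G_\theta^1-G^0_\theta)\big)\nabla t .$$
The coefficient is positive. The difference $G^1_\theta-G^0_\theta$ is the increment of $S_\theta$ along the edge, plus a term independent of $\theta$. By tightness it is maximal at $\theta_*$. Moreover, it is $O(\delta^2r)$ for $\theta_*$, by (3.4) and Proposition 2.2(ii). Thus $\nabla G_{\theta_*}$ points along the fibre, and
$$|\nabla G_{\theta_*}|\ge\big((1-\varphi)\xi_v+\varphi\,\xi_{v'}-C\varphi'\delta^2r\big)|\nabla t|\ge\xi_v(1-C\delta^2). \tag{3.6}$$

2. *$\theta$ is passive at both ends.* The interpolation adds the term $\varphi'(G^1_\theta-G^0_\theta)\nabla t=O(\delta^{5/4}|\vartheta^\perp|)$. This is negligible compared with $\delta^{1/4}|\vartheta^\perp|^2$. So (3.5) still holds with a smaller constant, and it lies below (3.6).

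3. *$\theta$ is active at one end and passive at the other.* Then $|\vartheta-t_v|\asymp\delta^{3/4}$, and the passive expression differs from $V_\theta$ by $O(\delta^2r)$. Whichever end is active, (3.4) gives
$$-C\delta^{3/2}r\le G^1_\theta-G^0_\theta\le-c\,\delta^{3/2}r .$$
The vector $(1-\varphi)\nabla G^0_\theta+\varphi\nabla G^1_\theta$ is nearly parallel to $\nabla t$. By (3.5), its norm is at most $((1-\varphi)\xi_v+\varphi\,\xi_{v'})|\nabla t|$. The interpolation term shortens it by at least $c\,\varphi'\delta^{3/2}r$. The result does not exceed the first lower bound in (3.6).

The whole curve is therefore $\theta_*$-calibrated. This proves Theorem 2.1, and hence Theorem 1.1. □

## 4 Applications

In this section $d\ge3$, $\xi_0$ is a smooth metric on $\overline\Omega$, and $\alpha$ is the exponent of Theorem 1.1. Let
$$\mathcal S=\{\xi\in C^\alpha(\overline\Omega)\ ;\ \xi>0,\ \ \xi=\xi_0\text{ near }\partial\Omega,\ \ d_\xi=d_{\xi_0}\text{ on }\partial\Omega\times\partial\Omega\}.$$
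Every element of $\mathcal S$ is a global minimizer of the misfit (1.1), for every choice of emitters and receivers on the boundary.

### 4.1 Travel time tomography

**Corollary 4.1** *Every $C^\alpha$ neighbourhood of $\xi_0$ contains an infinite-dimensional convex subset of $\mathcal S$. Moreover, there is an open ball on which elements of $\mathcal S$ can exceed any prescribed constant.*

*Proof* By Theorem 1.1, $\xi+g\in\mathcal S$ for every smooth $g\ge0$ with compact support in the nonempty open set $B\setminus Z$. □

Thus an arbitrarily slow inclusion can be hidden in a small ball, inside a medium whose boundary travel times are exactly Euclidean.

### 4.2 The set of exact solutions

The ambiguity is not confined to small perturbations or to small regions.

**Corollary 4.2** *Let $1\le p<\infty$. Every bounded measurable function $\xi_1\ge\xi_0$ is a limit in $L^p(\Omega)$ of elements of $\mathcal S$. In particular, the volume $\int_\Omega\xi^d$ is unbounded on $\mathcal S$.*

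*Proof* By density, we may assume that $\xi_1$ is smooth. By Vitali's covering theorem, choose finitely many small balls with disjoint closures that cover $\Omega$ up to measure $\mu$. Apply Theorem 1.1 in each of them, and let $\xi$ be the resulting metric. Let $F$ be the union of the null sets and of the complement of the balls.

The replacement of excursions in Sect. 2.1 works in each ball separately. Hence
$$\xi+(\xi_1-\xi)_+\,\min\big(1,\ j\operatorname{dist}(\cdot,F)\big)\in\mathcal S\qquad\text{for all }j\ge1.$$
As $j\to\infty$, these metrics converge boundedly to $\max(\xi,\xi_1)$ almost everywhere in the balls. This limit is within $\mu$ of $\xi_1$. Letting $\mu\to0$ concludes the proof. □

For smooth simple metrics, by contrast, the boundary distances determine the volume [9].

## 5 Conclusion

In dimension at least three, complete and exact first arrival data identify no smooth isotropic medium within the class $C^\alpha$, for a small $\alpha=\alpha(d)$. The uniqueness theorems of travel time tomography therefore need regularity of the competing metric, and not only of the true one.

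The exponent obtained here is not optimized. The proof gives no information on Lipschitz or $H^1$ metrics, the latter being the class selected by the Sobolev penalty of [2]. Finding the regularity at which uniqueness is restored for simple $\xi_0$ remains open.
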